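# Exact Errors of Density Ratio Metrics with Lipschitz Critics: The Price of the Second Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The density ratio metrics (DRMs) of Kato, Imaizumi and Minami maximize a $\lambda$-weighted likelihood of a density ratio $r$ while normalizing both $r$ and $1/r$. In the population, Silverman's trick removes the two constraints at no cost. We show that this equivalence fails at leading order for $n$ observations in dimension $d\ge3$, when $\log r$ ranges over Lipschitz functions. Even if the true ratio is constant, the constrained estimator has $L^2$ error of exact order $n^{-1/(2d)}$. For $\lambda\ne1/2$, all of this error concentrates at one point. We then study GANs with a regular parametric generator, and find the almost sure limit of $n^{1/d}$ times the parameter error. For the constrained objective, the limit is proportional to $2\lambda-1$ and involves the score at that point. For the unconstrained objective, it is proportional to $1-\lambda$. Hence each objective suffers from the curse of dimensionality at every weight but one, even when a single parameter is unknown.

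## 1 Introduction

Fitting a generative model requires a divergence between the model and the data. The Kullback–Leibler (KL) divergence leads to maximum likelihood, which estimates a regular parameter at rate $n^{-1/2}$. Integral probability metrics (IPMs), such as the Wasserstein distance, can be evaluated directly at an empirical measure and need no likelihood.

Kato, Imaizumi and Minami (2022) connect the two through density ratio estimation (DRE). Their DRMs carry a weight $\lambda\in[0,1]$, with the KL-divergences at the endpoints and an objective of IPM form at $\lambda=1/2$. The definition normalizes both the ratio and its reciprocal. Extending a device of Silverman (1982), they show that an unconstrained problem has the same population solution. They also prove a nearly parametric rate for unconstrained DRE over a fixed class of networks, and propose a generative adversarial network (GAN), called SLoGAN, that minimizes the DRM.

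Their link to the Wasserstein distance uses Lipschitz critics, as do their experiments. The full Lipschitz class is not covered by their rate. This leaves open whether the equivalence survives sampling, whether SLoGAN is nearly parametric, and how $\lambda$ should be chosen.

In this paper, we compute the leading errors, including their constants, for $d\ge3$. Our findings are the following.

- The constrained and unconstrained values differ asymptotically by a factor of two. The constrained ratio has $L^2$ error of order $n^{-1/(2d)}$. For $\lambda\neq1/2$, this error forms a single spike of height of order $n^{-1/(d(d+2))}$ (Theorem 3.1).
- SLoGAN has a deterministic error of order $n^{-1/d}$, which we identify. The only weight that removes it in every model is the IPM weight $\lambda=1/2$ (Theorem 4.2).
- After Silverman's trick the error is different. The only weight that removes it in every model is the KL weight $\lambda=1$ (Theorem 4.3).

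Section 2 gives the setting. Sections 3 and 4 treat DRE and GANs, respectively, and Section 5 works out an example. The proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal W=[0,1]^d$ with $d\ge3$. We observe i.i.d. points $X_1,\dots,X_n$ from $\mathbb P$, with empirical measure $\mathbb P_n$. Throughout, $\mathbb P$ has a positive Lipschitz density $p$ on $\mathcal W$. Expectations under the second distribution $\mathbb Q$ are computed exactly, which corresponds to an unlimited supply of generated samples.

Fix $L>0$ and $\lambda\in[0,1]$. The ratio is modeled as $r=e^g$, where $g$ belongs to the class $\mathcal G$ of $L$-Lipschitz functions on $\mathcal W$.

Two objects appear in the limits. The first comes from random matching. Let $\beta_d\in(0,\infty)$ be the limit of $n^{1/d}\,\mathbb E W_1(\mathbb P_n,\mathbb P)$ for uniform $\mathbb P$, where $W_1$ is the Wasserstein distance. Define
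$$\mathbb M(\mathrm dx)=\beta_d\,p(x)^{1-1/d}\,\mathrm dx,\qquad B=\mathbb M(\mathcal W).$$

The second is the point where $\mathbb P$ is thinnest. Let $k(x)$ count the coordinates of $x$ that lie in $\{0,1\}$, and put $\bar p(x)=2^{-k(x)}p(x)$. This is the limiting ratio of probability to volume for small Euclidean balls centered at $x$. It is lower semicontinuous, so it attains its minimum.

**Assumption 2.1.** The function $\bar p$ has a unique minimizer $x_*$.

**Notation.** We write $\mu f=\int f\,\mathrm d\mu$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. Weak convergence is denoted by $\rightharpoonup$. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded above and below by positive constants.

## 3 DRE with Two Normalization Constraints

### 3.1 Recap: The DRMs and Silverman's Trick

Substituting $\mathbb P_n$ for $\mathbb P$ in the objective and in the normalizing integrals of the DRM gives
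$$D_n(\mathbb Q)=\max\big\{\lambda\,\mathbb P_ng-(1-\lambda)\,\mathbb Qg:\ g\in\mathcal G,\ \ \mathbb Qe^{g}=\mathbb P_ne^{-g}=1\big\}.\tag{1}$$
The unconstrained approximator of Kato et al. (2022), shifted by the constant one, is
$$D^\dagger_n(\mathbb Q)=\max_{g\in\mathcal G}\big\{\lambda\,\mathbb P_ng-(1-\lambda)\,\mathbb Qg-\lambda\,\mathbb Qe^g-(1-\lambda)\,\mathbb P_ne^{-g}+1\big\}.\tag{2}$$

Suppose that $\log(\mathrm d\mathbb P/\mathrm d\mathbb Q)\in\mathcal G$. With $\mathbb P$ in place of $\mathbb P_n$, both problems are then solved by the true ratio (their Theorem 3.5). Both have the value $\lambda\,\mathrm{KL}(\mathbb P\|\mathbb Q)+(1-\lambda)\,\mathrm{KL}(\mathbb Q\|\mathbb P)$.

### 3.2 Exact Estimation Errors

Let $\tilde r_n$ and $r_n^\dagger$ be the ratios given by any maximizers of (1) and (2), respectively.

**Theorem 3.1.** *Let $\mathbb Q=\mathbb P$, so that the true ratio is one. Almost surely:*

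1. *$n^{1/d}D_n(\mathbb P)\to LB/2$ and $n^{1/d}\|\tilde r_n-1\|^2_{L^2(\mathbb P)}\to LB$.*
2. *If $\lambda\ne1/2$ and Assumption 2.1 holds, then*
$$n^{1/d}(\tilde r_n-1)^2\,\mathbb P\rightharpoonup LB\,\delta_{x_*},\qquad\|\tilde r_n-1\|_\infty\asymp n^{-1/(d(d+2))}.$$
3. *$n^{1/d}D^\dagger_n(\mathbb P)\to LB$ and $n^{1/d}\|r^\dagger_n-1\|^2_{L^2(\mathbb P)}\to0$.*

Appendix C contains the proof. For comparison, a histogram estimates a Lipschitz ratio with $L^2$ error $O(n^{-1/(d+2)})$, which is polynomially smaller than the error of $\tilde r_n$.

### 3.3 On the Source of the Spike

We explain the mechanism informally. By oscillating between the observations, a critic of negligible amplitude attains $(\mathbb P_n-\mathbb P)g\approx LBn^{-1/d}$. The two constraints force the variance of $g$ to be approximately equal to this gain. The critic must therefore acquire a variance that it does not need for fitting the data.

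To leading order, the objective does not depend on how this variance is spent. The next term is $-(2\lambda-1)\mathbb Pg^3/6$. At fixed variance and Lipschitz constant, it favors a single spike, placed where probability is scarcest. The spike points down if $\lambda>1/2$ and up if $\lambda<1/2$.

## 4 Exact Errors of GANs based on the DRMs

Let the generator have law $\mathbb Q_\theta$ and density $q_\theta$, where $\theta$ ranges over a compact subset $\Theta$ of a Euclidean space.

**Assumption 4.1.** The map $(\theta,x)\mapsto q_\theta(x)$ is continuous and positive. There is exactly one $\theta^*$ with $\mathbb Q_{\theta^*}=\mathbb P$, and it is interior. Near $\theta^*$, the density is twice continuously differentiable in $\theta$, with derivatives bounded uniformly in $x$. The score $s=\nabla_\theta\log q_\theta|_{\theta=\theta^*}$ is Lipschitz, and $I=\mathbb P(ss^\top)$ is nonsingular.

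### 4.1 GAN with Both Constraints

The SLoGAN estimator $\tilde\theta_n$ is any minimizer of $\theta\mapsto D_n(\mathbb Q_\theta)$. To ensure existence, we also allow any limit of a minimizing sequence.

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, almost surely,*
$$n^{1/d}(\tilde\theta_n-\theta^*)\ \longrightarrow\ (2\lambda-1)\,L\,I^{-1}\int\big(s(x)-s(x_*)\big)\,\mathbb M(\mathrm dx).$$
*For $\lambda=1/2$, the limit is zero without Assumption 2.1.*

Appendix D contains the proof. The result includes $\lambda=1$, where the population objective near $\theta^*$ is the KL-divergence whenever the critic class contains the true ratio. Even there, the leading error depends on the score at the single point $x_*$.

### 4.2 GAN after Silverman's Trick

Let $\theta_n^\dagger$ be any minimizer of $\theta\mapsto D_n^\dagger(\mathbb Q_\theta)$.

**Theorem 4.3.** *Under Assumption 4.1, almost surely,*
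$$n^{1/d}(\theta^\dagger_n-\theta^*)\ \longrightarrow\ -(1-\lambda)\,L\,I^{-1}\int s\,\mathrm d\mathbb M.$$
*The original cross-entropy GAN, with logits ranging over $\mathcal G$, satisfies the same formula with $\lambda=1/2$.*

Appendix E contains the proof. The integral is a positive multiple of the gradient of $\int q_\theta^{1-1/d}$ at $\theta^*$. The error thus points toward distributions with smaller Rényi entropy of order $1-1/d$.

### 4.3 Related Work

**Asymptotics of GANs.** Biau et al. (2020) and Shen, Chen and Zhang (2022) obtain root-$n$ limits with parametric discriminators. Kaji, Manresa and Pouliot (2023) prove efficiency for suitable sieves of discriminators. For the original GAN with Lipschitz logits and a general generator class, Kunkel and Trabs (2024) bound the $W_1$ error by $O(n^{-1/(2d)})$. Theorem 4.3 gives the exact leading error of that method in regular models, and shows that root-$n$ theory does not extend to it. We know of no earlier asymptotics for the generator under both constraints.

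**Lipschitz estimators.** Kitazawa (2025) gives upper and lower bounds for Lipschitz DRE. The preprints arXiv:2612.35456 and arXiv:2612.09358 study the suboptimality of Lipschitz least squares. The slow rate in Theorem 3.1 has a separate cause, since it disappears when the constraints are removed. A symmetrized likelihood with normalization constraints also appears in Ebihara et al. (2021).

**Random matching and proof ideas.** Limits of the form $\beta\int p^{1-1/d}$ go back to Dobrić and Yukich (1995). Barthe and Bordenave (2013) pointed out a gap in the nonuniform case and developed boundary functionals; see also Dereich, Scheutzow and Schottstedt (2013). Huesmann and Wachtel (2026) identify the constants for different boundary conditions. We do not claim the matching limit as new, but we prove the weighted and quantitative forms that we need.

Lemma B.1 is a finite-sample analogue of the uniqueness of optimal Lebesgue–Poisson couplings (Huesmann and Sturm, 2013). Our cutoff argument is standard in homogenization (Dal Maso and Modica, 1986). We exclude multiple spikes by the concentration-compactness idea of Lions (1984). Lemma D.1 adapts a standard sensitivity argument (Bonnans and Shapiro, 2000).

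## 5 Example

Let $q_\theta(x)\propto\exp\{\theta(x_1+\dots+x_d)\}$, with $\Theta=[0,2]$, $\theta^*=1$ and $L\ge\sqrt d$. The critic class contains the true log-ratio for every $\theta$. The two population objectives therefore coincide, and maximum likelihood has error $O_{\mathbb P}(n^{-1/2})$.

Here $x_*=0$ and $\mathbb M=B\,\mathbb Q_{1-1/d}$. Let $m(\theta)=(1-e^{-\theta})^{-1}-\theta^{-1}$ be the mean of one coordinate, so that $I=d\,m'(1)$. Theorems 4.2 and 4.3 give
$$n^{1/d}(\tilde\theta_n-1)\to(2\lambda-1)LB\,\frac{m(1-1/d)}{m'(1)},\qquad n^{1/d}(\theta^\dagger_n-1)\to(1-\lambda)LB\,\frac{m(1)-m(1-1/d)}{m'(1)}.$$

Both fractions are positive. The first error has exact order $n^{-1/d}$ for every $\lambda\ne1/2$, and the second for every $\lambda\ne1$. For $\lambda<1/2$, the two estimators err in opposite directions.

## 6 Conclusion

With Lipschitz critics, the population equivalence behind the DRMs does not carry over to samples. Each form of the objective has exactly one weight at which the generator's error is $o(n^{-1/d})$ in every regular model, and the two weights differ. We have not determined the rate at these two weights. Dimensions $d\le2$ and a finite generated sample are also outside our results.

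## A Bounds on the Empirical Process

Throughout the appendices,
$$\epsilon=n^{-1/d},\qquad H=\epsilon^{1/(d+2)},\qquad\delta=\sqrt\epsilon/\log n,\qquad\nu_n=\mathbb P_n-\mathbb P.$$
Since $d\ge3$, we have $H\epsilon\ge\epsilon^{6/5}$ and $n^{-1/2}\le\epsilon^{3/2}$. Constants $c,C>0$ depend neither on $n$ nor on the small parameter $\eta$.

Let $\mathcal F$ be the class of 1-Lipschitz functions on $\mathcal W$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|_W=\sup_{f\in\mathcal F}\mu f$. Define
$$Y_n=\max\{\nu_nf:f\in\mathcal F,\ \|f\|_\infty\le\delta\}.$$

**Lemma A.1.** *Fix a Lipschitz function $w\ge0$. Almost surely, the following hold for all $\eta,N>0$.*

*(a) $\sup\{\nu_n(wf):f\in\mathcal F,\ \|f\|_\infty\le\sqrt d\}\le(\mathbb Mw+o(1))\epsilon$.*

*(b) There is $M=M(\eta)$ such that, for all large $n$, some $f\in\mathcal F$ satisfies $\|f\|_\infty\le M\epsilon$ and $\nu_nf\ge(B-\eta)\epsilon$.*

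*(c) $\sup\{\nu_nf:f\in\mathcal F,\ \mathbb Pf^2\le N\epsilon\}\le Y_n+o(H\epsilon)$.*

*(d) $\nu_nf=o(H\epsilon)$ uniformly over $f\in\mathcal F$ that vanish outside a union of at most $N$ balls of radius $NH$.*

*In particular, $\|\nu_n\|_W/\epsilon\to B$ and $Y_n/\epsilon\to B$ almost surely.*

*Proof.* It suffices to treat countably many $\eta$ and $N$. For bounded $\rho\ge0$, let $\xi_\rho=n^{-1}\Pi-\rho\,\mathrm dx$, where $\Pi$ is a Poisson process of intensity $n\rho$. We use three facts about suprema over deterministic classes.

**(P1)** For uniformly bounded classes, $|\mathbb E\sup\nu_nf-\mathbb E\sup\xi_pf|=O(n^{-1/2})$, by coupling the sample sizes. McDiarmid's inequality and Borel–Cantelli give
$$\sup\nu_nf-\mathbb E\sup\nu_nf=O\big(\sqrt{\log n/n}\big)=o(H\epsilon)$$
almost surely, simultaneously for polynomially many such classes.

**(P2)** The quantity $\mathbb E\sup\xi_\rho f$ increases with $\rho$, and $\mathbb E\sup\xi_{t\rho}f\le t\,\mathbb E\sup\xi_\rho f$ for $t\ge1$. These follow from Jensen's inequality, applied to superposition and to thinning.

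**(P3)** Let $\square$ be a box of bounded aspect ratio. If a class of Lipschitz functions on $\square$ satisfies $|\nabla f|\le G$ a.e. for a deterministic function $G$, then
$$\mathbb E\sup|\xi_\rho(f1_\square)|\le C\epsilon\int_\square G+C\sqrt{|\square|/n}\,\sup\|f\|_\infty.$$
Indeed, integration along segments gives
$$f(y)-\frac1{|\square|}\int_\square f=\int_\square K(y,x)\cdot\nabla f(x)\,\mathrm dx,\qquad|K(y,x)|\le C|x-y|^{1-d}.$$
The part of $\xi_\rho K(\cdot,x)$ coming from $|y-x|\le\epsilon$ has first absolute moment $O(\epsilon)$. The rest has variance $O(n^{-1}\epsilon^{2-d})=O(\epsilon^2)$. This proves (P3).

Let $\mathcal D(\square)$ consist of the 1-Lipschitz functions that vanish outside the interior of $\square$. For a cube and a constant $\rho$, scaling gives
$$\mathbb E\sup_{\varphi\in\mathcal D(\square)}\xi_\rho\varphi=\epsilon\rho^{1-1/d}|\square|\,\beta(n\rho|\square|),\tag{3}$$
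where the positive function $\beta(t)$ depends only on $d$. It is bounded by (P3) for $t\ge1$, and by $Ct^{1/d}$ for $t\le1$. We prove (a) and (b) with $\sup_t\beta(t)$ in place of $\beta_d$. Their uniform case, together with (P1), then shows that the two constants agree.

*Part (b).* Choose $t$ with $\beta(t)$ close to the supremum, and a fine fixed grid. Pack each grid cell with cubes of volume $t/(n\rho)$, where $\rho$ is the minimum of $p$ on that cell. The uncovered volume tends to zero. A sum of functions from the classes $\mathcal D(\square)$ of these cubes is 1-Lipschitz and is uniformly $O(\epsilon)$. Now apply (P2), (3) and (P1).

*Part (a).* Fix $f_0$ in the class and partition $\mathcal W$ into dyadic cubes of side $h\le\eta$. Call a cube good if $|f_0-A_\square|\le\eta^2h$ on it, for some affine $A_\square$ whose slope satisfies $|u_\square|\le1$. By Rademacher's theorem, we can fix $h$ so that the other cubes have total volume at most $\eta$.

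Let $\chi_\square=1_\square\min\{1,\operatorname{dist}(\cdot,\partial\square)/(\eta h)\}$. For $f\in\mathcal F$ with $\|f-f_0\|_\infty\le\eta^2h$, and a good cube, put $\varphi_\square=\chi_\square(f-A_\square)$. This function vanishes on $\partial\square$, and
$$|\nabla\varphi_\square+u_\square|=|\chi_\square\nabla f+(1-\chi_\square)u_\square+(f-A_\square)\nabla\chi_\square|\le1+2\eta.$$

Consider the class of all functions with these two properties, and the corresponding class for $-u_\square$. At constant intensity they have the same expected supremum, by reflection through the center of the cube. The average of one member from each lies in $(1+2\eta)\mathcal D(\square)$. Hence (P2) and (3) give
$$\mathbb E\sup_f\xi_p\varphi_\square\le(1+2\eta)\beta_d\,\epsilon\,|\square|\max_\square p^{1-1/d}.$$

Let $w_\square$ be the value of $w$ at the center. Up to a function that does not depend on $f$, and so has mean zero under $\xi_p$,
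$$wf=\sum_{\text{good}}w_\square\varphi_\square+\Big(w-\sum_{\text{good}}w_\square\chi_\square\Big)(f-f_0).$$
The last term has gradient at most $C$ everywhere, and at most $C\eta$ outside a deterministic set of volume $C\eta$. By (P3), the expected supremum over this neighborhood of $f_0$ is at most $(\mathbb Mw+C\eta+o(1))\epsilon$. Finitely many such neighborhoods cover the class, so (P1) proves (a).

*Part (c).* Take a $\delta$-net of the class in the uniform norm. Its log-cardinality is $O(\delta^{-d})$. Write $\mathcal F(f_0)=\{f\in\mathcal F:\|f-f_0\|_\infty\le\delta\}$. We claim that, uniformly over net points $f_0$,
$$\mathbb E\sup_{\mathcal F(f_0)}\xi_pf\le\mathbb E\sup_{\mathcal F(0)}\xi_pf+C\epsilon^{5/4}.\tag{4}$$

Let $h=1/\lceil\epsilon^{-1/4}\rceil$. In each coordinate direction, place a wall uniformly at random in each interval $[jh-h/4,jh+h/4]$, $0<j<1/h$. The points $x$ within distance $|f_0(x)|+\delta$ of these walls have expected volume at most
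$$Ch^{-1}\int(|f_0|+\delta)\le C\epsilon^{1/4}.$$
Fix walls that satisfy this bound. Count $\partial\mathcal W$ as a wall too. By Chebyshev's inequality, this adds volume at most $Ch+C\epsilon/h^2\le C\epsilon^{1/4}$.

Let $Tf(x)$ be $f(x)$ clipped at plus and minus the distance from $x$ to the walls. Then $Tf\in\mathcal F$ vanishes on the walls, and $\|Tf-Tf_0\|_\infty\le\delta$. The difference $f-Tf$ vanishes outside the set just bounded. By (P3), replacing $f$ by $Tf$ costs $O(\epsilon^{5/4})$ in expectation.

View each box $\square$ between the walls as a flat torus, with $\rho=\max_\square p$. For $\psi$ that is 1-Lipschitz on this torus, let
$$\Gamma(\psi)=\mathbb E\sup\{\xi_\rho(\varphi1_\square):\varphi\text{ is 1-Lipschitz on the torus},\ \|\varphi-\psi\|_\infty\le\delta\}.$$
This functional is concave and upper semicontinuous. It is invariant under translations of the torus and under adding constants. Averaging over translations therefore gives $\Gamma(Tf_0)\le\Gamma(0)$.

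By (P2), the contribution of the box is at most $\Gamma(0)$, and returning from intensity $\rho$ to $p$ costs a factor $1+Ch$. Now apply $T$ to the functions in the definition of $\Gamma(0)$. The results glue to a member of $\mathcal F(0)$. By (P3), this last clipping costs in total at most
$$C\epsilon\delta/h+C\delta(\epsilon/h)^{d/2}=O(\epsilon^{5/4}).$$
Since $\mathbb E\sup_{\mathcal F(0)}\xi_pf=O(\epsilon)$, we obtain (4).

We use Talagrand's inequality in the following form (Bousquet, 2002). For a class bounded by one with variances at most $\sigma^2$, the supremum $S=\sup\nu_nf$ satisfies
$$S\le\mathbb ES+C\sqrt{(\sigma^2+\mathbb ES)t/n}+Ct/n$$
with probability at least $1-e^{-t}$. The classes $\mathcal F(f_0)$ are uniformly bounded, and both $\sigma^2$ and $\mathbb ES$ are $O(\epsilon)$. Take $t$ to be a large multiple of $\delta^{-d}$. Almost surely, all upper deviations over the net are then $O(\epsilon^{5/4}\log^dn)=o(H\epsilon)$. Together with (4) and (P1), this proves (c).

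*Part (d).* Round the centers to a grid of mesh $H$ and enlarge the radii. There are polynomially many resulting unions. For each, (P3) bounds the expected supremum by $C\epsilon H^d+Cn^{-1/2}$. Apply (P1). ∎

We need one more probabilistic fact. Almost surely, for every rational $\varrho>0$ and all large $n$,
$$\#\{(i,j):i\ne j,\ |X_i-X_j|\le\varrho\epsilon\}\le C\varrho^dn,\tag{5}$$
with $C$ independent of $\varrho$. Indeed, for $2^{l-1}<n\le2^l$, the count is at most the number of pairs among the first $2^l$ points within distance $2\varrho2^{-l/d}$. That number has mean at most $C\varrho^d2^l$ and variance $O(2^l)$. Chebyshev's inequality and Borel–Cantelli give (5).

From now on, fix an outcome for which (5) holds, $\nu_ns=o(\epsilon)$, and Lemma A.1 holds for $w=1$ and $w=\|s_j\|_\infty\pm s_j$. Such outcomes have probability one. All remaining arguments are deterministic, and we suppress most dependence on $n$.

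## B The First-Order Condition of the Critic

**Lemma B.1.** *Let $\mu=u\mathbb P_n-v\mathbb P$ have total mass zero, where $u,v\to1$ uniformly. Then $\liminf\|\mu\|_W/\epsilon\ge B$. If $\|\mu\|_W/\epsilon\to B$, then $\|\mu-\nu_n\|_W=o(\epsilon)$.*

*Proof.* Take $f$ and $M$ from Lemma A.1(b). We have $\mu f=\nu_nf+o(\epsilon)$, which gives the first claim.

For the second, let $\pi$ be an optimal transport plan from $u\mathbb P_n$ to $v\mathbb P$, and $\pi'$ one from $\mathbb P_n$ to $\mathbb P$. By Kantorovich duality, both cost $(B+o(1))\epsilon$. The slack $\sigma(x,y)=|x-y|-f(x)+f(y)$ is nonnegative, and eventually
$$\int\sigma\,\mathrm d(\pi+\pi')\le4\eta\epsilon.\tag{6}$$

We first show that $\|\pi-\pi'\|_{\mathrm{TV}}\to0$. Call a pair $(X_i,y)$ admissible if $|X_i-y|\le R\epsilon$ and $\sigma(X_i,y)\le t\epsilon$. The other pairs have $(\pi+\pi')$-mass at most $3B/R+4\eta/t$.

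Let $E$ be the set of $y$ with two admissible partners. If these are $X_i$ and $X_j$, then $|X_i-X_j|\le2R\epsilon$ and
$$\big||y-X_i|-|y-X_j|-f(X_i)+f(X_j)\big|\le t\epsilon.$$
Treating pairs closer than $\varrho\epsilon$ separately, (5) gives $\mathbb P(E)\le C(\varrho R)^d+CR^d\,\Phi(t)$, where
$$\Phi(t)=\sup_{\varrho\le|z|\le2R,\ a\in\mathbb R}\operatorname{vol}\big\{|y|\le R:\big||y|-|y-z|-a\big|\le t\big\}.$$
For $z\ne0$, each level set of $|y|-|y-z|$ is Lebesgue null. Compactness thus gives $\Phi(t)\to0$ as $t\to0$.

A point outside $E$ has at most one admissible partner, and the second marginals of the plans differ by $o(1)$ in total variation. Therefore
$$\limsup\|\pi-\pi'\|_{\mathrm{TV}}\le C\big(R^{-1}+(\varrho R)^d+R^d\Phi(t)+\eta/t\big).$$
The plans do not depend on these parameters. Choose $R$ large, and then $\varrho$, $t$ and $\eta$ small, in that order. This proves convergence in total variation.

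Finally, $|x-y|\le2\sigma(x,y)$ whenever $|x-y|>4M\epsilon$. By (6),
$$\|\mu-\nu_n\|_W\le\int|x-y|\,\mathrm d|\pi-\pi'|\le4M\epsilon\|\pi-\pi'\|_{\mathrm{TV}}+8\eta\epsilon.$$
Divide by $\epsilon$, let $n\to\infty$, and then let $\eta\to0$. ∎

Write $\Delta=\theta-\theta^*$ and $\zeta=\epsilon+|\Delta|^2$. Integration over a ball around a maximum point of $|g|$ shows that
$$\|g\|_\infty\le C(\mathbb Pg^2)^{1/(d+2)}\qquad\text{if }g\in\mathcal G\text{ and }\mathbb Pg^2\le1.\tag{7}$$

**Lemma B.2.** *Let $\Delta\to0$, and let $g\in\mathcal G$ satisfy $\mathbb Pg^2=O(\zeta)$. Let $U,V$ be uniformly bounded in $C^3([-1,1])$. Suppose that, for bounded sequences $\alpha$ and $\kappa\ge0$,*
$$U(0),V(0)=1+O(\zeta),\qquad U'(0)=\alpha+O(\zeta),\qquad V'(0)=\alpha+\kappa+O(\zeta).$$
*Suppose also that $\mu=U(g)\mathbb P_n-V(g)\mathbb Q_\theta$ satisfies $\mu h\le\mu g$ for all $h\in\mathcal G$. Then*
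$$I\Delta+\kappa\,\mathbb P(sg)=O(\zeta).\tag{8}$$
*If $\Delta=O(\epsilon)$, then moreover $\nu_ng=(LB+o(1))\epsilon$, $\kappa\,\mathbb Pg^2=o(\epsilon)$, and*
$$I\Delta+\kappa\,\mathbb P(sg)=\alpha L\epsilon\,\mathbb Ms-\omega\,\mathbb P(sg^2)+o(\epsilon),\qquad\omega=\tfrac12\big(V''(0)-U''(0)\big).\tag{9}$$

*Proof.* By (7), $\|g\|_\infty\to0$. The hypothesis on $\mu$ implies $\mu1=0$ and $L\|\mu\|_W=\mu g$. For any $\varphi$,
$$\mu\varphi=\nu_n\big(\varphi U(g)\big)+\mathbb P\big(\varphi\,(U-V)(g)\big)-(\mathbb Q_\theta-\mathbb P)\big(\varphi V(g)\big).\tag{10}$$
Also, $q_\theta/p=1+\Delta^\top s+O(|\Delta|^2)$ uniformly.

For $\varphi=g$, every term in (10) is $O(\zeta)$. Hence $\|\mu\|_W=O(\zeta)$ and $\mu s=O(\zeta)$. For $\varphi=s$, the right side is $-\kappa\mathbb P(sg)-I\Delta+O(\zeta)$. This proves (8).

Now let $\Delta=O(\epsilon)$. The Lipschitz constant of $gU(g)-g$ tends to zero, so (10) gives
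$$L\|\mu\|_W=\nu_ng-\kappa\,\mathbb Pg^2+o(\epsilon).$$
The left side is at least $(LB-o(1))\epsilon$ by Lemma B.1, while $\nu_ng\le(LB+o(1))\epsilon$. This proves the claims on $\nu_ng$ and $\kappa\mathbb Pg^2$, and shows that $\|\mu\|_W/\epsilon\to B$. Lemma B.1 then yields $\mu s=\nu_ns+o(\epsilon)=o(\epsilon)$.

Apply Lemma A.1(a) to $g/L$ with $w=\|s_j\|_\infty\pm s_j$, and subtract $\|s_j\|_\infty\nu_n(g/L)$. The two signs together give $\nu_n(sg)=L\epsilon\,\mathbb Ms+o(\epsilon)$.

The Lipschitz constant of $s\,(U(g)-1-\alpha g)$ tends to zero. So for $\varphi=s$, the first term of (10) is $\alpha L\epsilon\,\mathbb Ms+o(\epsilon)$. Since $\mathbb Ps=0$, Taylor expansion makes the second $-\kappa\mathbb P(sg)-\omega\mathbb P(sg^2)+o(\epsilon)$. The third is $-I\Delta+o(\epsilon)$. This proves (9). ∎

## C Proof of Theorem 3.1

We allow $\mathbb Q=\mathbb Q_\theta$, as this is needed later. For Theorem 3.1 itself, one can use the family $q_\theta\propto p\,e^{\theta x_1}$ at $\theta=\theta^*=0$.

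### C.1 Reduction to One Constraint

Put $\gamma=2\lambda-1$ and define
$$\ell=(\mathbb P_n-\mathbb Q_\theta)g,\qquad S_P=\mathbb P_ng+\log\mathbb P_ne^{-g},\qquad S_Q=\log\mathbb Q_\theta e^g-\mathbb Q_\theta g,$$
$$\Lambda=S_P+S_Q-\ell,\qquad F=\ell+\gamma(S_P-S_Q).$$
These functionals are unchanged when a constant is added to $g$, and $S_P,S_Q\ge0$.

Some translate of $g$ satisfies both constraints in (1) exactly when $\Lambda(g)=0$. Its objective value is then $\lambda S_P+(1-\lambda)S_Q=F/2$. Thus, on the compact convex set $\mathcal G_0=\{g\in\mathcal G:\mathbb Pg=0\}$,
$$2D_n(\mathbb Q_\theta)=\max\{F(g):g\in\mathcal G_0,\ \Lambda(g)=0\}.$$

On $\mathcal G_0$, for $\theta$ near $\theta^*$, we have $S_Q\ge c\,\mathbb Pg^2$ and $\ell\le C\epsilon+C|\Delta|(\mathbb Pg^2)^{1/2}$. Hence
$$\Lambda(g)\le0\quad\Longrightarrow\quad\mathbb Pg^2=O(\zeta).\tag{11}$$

**Lemma C.1.** *If $\Delta=O(\epsilon)$, $g\in\mathcal G_0$ and $\mathbb Pg^2=O(\epsilon)$, then*
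$$\Lambda(g)=\mathbb Pg^2-\nu_ng+o(\epsilon),\qquad F(g)=\nu_ng-\frac\gamma3\mathbb Pg^3+o(H\epsilon).$$
*For each $\eta>0$, the set $\{|g|>\eta H\}$ is covered by a bounded number of balls of radius $\eta H/L$.*

*Proof.* Take a maximal $(\eta H/L)$-separated subset of that set. The balls of half this radius are disjoint, and each contributes at least $c\eta^{d+2}\epsilon$ to $\mathbb Pg^2$. This proves the covering claim.

By (7), $\|g\|_\infty=O(H)$. Let $\phi(t)=e^t-1-t$. Expanding the logarithms gives
$$S_P=\mathbb P_n\phi(-g)+O(\epsilon^2),\qquad S_Q=\mathbb P\phi(g)+O(\epsilon^2),\qquad\ell=\nu_ng+O(\epsilon^{3/2}).$$

Let $g_\eta$ be $g$ clipped at $\pm\eta H$. The function $\phi(-g_\eta)$ is $C\eta H$-Lipschitz, and Lemma A.1(d) applies to $\phi(-g)-\phi(-g_\eta)$. Since $\eta$ is arbitrary, $\nu_n\phi(-g)=o(H\epsilon)$. It remains to use $\phi(-t)+\phi(t)=t^2+O(t^4)$ and $\phi(-t)-\phi(t)=-t^3/3+O(|t|^5)$. ∎

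### C.2 Concentration at the Thinnest Point

**Lemma C.2.** *Let $\Delta=O(\epsilon)$. Then $2D_n(\mathbb Q_\theta)=(LB+o(1))\epsilon$. Suppose in addition that $\gamma\ne0$ and Assumption 2.1 holds. If $g\in\mathcal G_0$ satisfies $\Lambda(g)\le0$ and $F(g)\ge2D_n(\mathbb Q_\theta)$, then*
$$\epsilon^{-1}g^2\,\mathbb P\rightharpoonup LB\,\delta_{x_*},\qquad\|g\|_\infty\asymp H.$$

*Proof.* For the first claim, $x_*$ may be any minimizer of $\bar p$. Put $a=1/(d+2)$ and
$$K=\sup\frac{\int u^3}{(\int u^2)^{1+a}},\qquad K_*=K\,\bar p(x_*)^{-a}(LB)^{1+a}.$$
The supremum runs over nonzero, compactly supported, $L$-Lipschitz $u\ge0$ on $\mathbb R^d$. It is finite because $\|u\|_\infty\le C(\int u^2)^a$. The quotient is invariant under $u\mapsto tu(\cdot/t)$. Symmetric decreasing rearrangement preserves it and does not increase the Lipschitz constant.

Let $\varsigma=-1$ if $\gamma\ge0$, and $\varsigma=1$ otherwise.

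*Step 1: a feasible critic.* Choose a radial $u$ whose quotient is at least $(1-\eta)K$, scaled so that $\bar p(x_*)\int u^2=LB$. Let $f$ attain $Y_n$. For $t\in[1-\eta,1+\eta]$, put
$$u_t(x)=tH\,u\Big(\frac{x-x_*}{tH}\Big),\qquad h_t=\varsigma\max\{\varsigma Lf,\ u_t-L\delta\}.$$
Then $h_t\in\mathcal G$ and $\|h_t-\varsigma u_t\|_\infty\le L\delta$. Also $h_t=Lf$ outside the support of $u_t$, so Lemma A.1(d) gives $\nu_nh_t=LY_n+o(H\epsilon)$.

Since $\mathbb Pu_t=O(H^{d+1})$, the centered function $h_t-\mathbb Ph_t$ is uniformly within $o(\sqrt\epsilon)$ of $\varsigma u_t$. By radial symmetry,
$$\mathbb Pu_t^2=(t^{d+2}LB+o(1))\epsilon,\qquad\mathbb Pu_t^3\ge\big(t^{d+3}(1-\eta)K_*-o(1)\big)H\epsilon.$$
Lemma C.1 now gives $\Lambda(h_t)=((t^{d+2}-1)LB+o(1))\epsilon$. By continuity, $\Lambda(h_t)=0$ for some $t$ in the interval. Evaluating $F$ there and letting $\eta\to0$, we get
$$2D_n(\mathbb Q_\theta)\ge LY_n+\frac{|\gamma|}3K_*H\epsilon-o(H\epsilon).\tag{12}$$

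*Step 2: comparison.* If $g\in\mathcal G_0$ and $\Lambda(g)\le0$, then (11) and Lemmas C.1 and A.1 give
$$F(g)\le LY_n+\frac{|\gamma|}3\mathbb P(\varsigma g)_+^3+o(H\epsilon),\qquad\mathbb Pg^2\le(LB+o(1))\epsilon.\tag{13}$$
The cubic term is $O(H\epsilon)$, so the first claim follows. Under the additional hypotheses, (12) and (13) imply
$$\mathbb P(\varsigma g)_+^3\ge(K_*-o(1))H\epsilon.\tag{14}$$
Together with (7) and the bound on $\mathbb Pg^2$, this shows $\|g\|_\infty\asymp H$.

*Step 3: location.* Let $v=(\varsigma g-\eta H)_+$, so that $(\varsigma g)_+^3\le v^3+3\eta Hg^2$. Let $O_j$ be the connected components of $\{v>0\}$. By the covering in Lemma C.1, their diameters are $O(H)$, uniformly in $j$, for fixed $\eta$. Each $v_j=v1_{O_j}$ is $L$-Lipschitz. Write $m_j=\mathbb Pv_j^2$.

Suppose that $O_j$ meets $k_j$ facets of $\mathcal W$. For large $n$, no two of them are opposite. Reflect $v_j$ across these facets and extend it by zero. The definition of $K$ then gives
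$$\int v_j^3\le K2^{ak_j}\Big(\int v_j^2\Big)^{1+a}.$$
Choose $x_j$ on all these facets, within distance $O(H)$ of $O_j$. Since $k(x_j)\ge k_j$,
$$\mathbb Pv_j^3\le(1+o(1))K\big(m_j/\bar p(x_j)\big)^am_j.$$

Sum over $j$, use $\sum_jm_j\le(LB+o(1))\epsilon$, and compare with (14). For large $n$, some $j$ satisfies
$$\frac{m_j}{\bar p(x_j)}\ge(1-C\eta)\frac{LB\epsilon}{\bar p(x_*)}.$$
Since $m_j\le(LB+o(1))\epsilon$ and $\bar p(x_j)\ge\bar p(x_*)$, this forces
$$m_j\ge(1-C\eta)LB\epsilon,\qquad\bar p(x_j)\le(1+C\eta)\bar p(x_*).$$
By lower semicontinuity and Assumption 2.1, $O_j$ lies in any prescribed neighborhood of $x_*$ once $\eta$ is small and $n$ is large. As $g^2\ge v^2$ and $\mathbb Pg^2\le(LB+o(1))\epsilon$, weak convergence follows. ∎

*Proof of parts 1 and 2 of Theorem 3.1.* Take $\Delta=0$, and let $g$ be $\log\tilde r_n$ centered under $\mathbb P$. Then $\Lambda(g)=0$ and $F(g)=2D_n(\mathbb P)$. Lemmas C.1 and C.2 give
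$$\mathbb Pg^2=F(g)+o(\epsilon)=(LB+o(1))\epsilon.$$
Also $\tilde r_n=e^g/\mathbb Pe^g$, so $\tilde r_n-1=(1+o(1))g+O(\epsilon)$ uniformly. Both parts now follow from Lemma C.2. ∎

### C.3 The Unconstrained Problem

The objective in (2) is $\mathbb P_na(g)-\mathbb Q_\theta b(g)$, where now
$$a(t)=\lambda t+(1-\lambda)(1-e^{-t}),\qquad b(t)=(1-\lambda)t+\lambda(e^t-1).$$
We use only that these functions are smooth and increasing, that $a$ is concave and $b$ is convex, and that
$$a(0)=b(0)=0,\quad a'(0)=b'(0)=1,\quad a''(0)=\lambda-1,\quad b''(0)=\lambda.\tag{15}$$

With $t=\min g$, the objective is at most $a(t+L\sqrt d)-b(t)$. This is at most $C-(b-a)(t)$, which tends to $-\infty$ as $|t|\to\infty$. Maximizers therefore exist and lie in a fixed compact set.

For a maximizer and $\theta$ near $\theta^*$,
$$0\le D_n^\dagger(\mathbb Q_\theta)=\nu_na(g)-\mathbb P(b-a)(g)-(\mathbb Q_\theta-\mathbb P)b(g)\le C\epsilon-c\,\mathbb Pg^2+C|\Delta|(\mathbb Pg^2)^{1/2}.\tag{16}$$
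Thus $\mathbb Pg^2=O(\zeta)$. By the first-order condition, Lemma B.2 applies with $U=a'$, $V=b'$, $\alpha=\lambda-1$ and $\kappa=1$.

*Proof of part 3 of Theorem 3.1.* For $\Delta=0$, Lemma B.2 gives $\mathbb Pg^2=o(\epsilon)$ and $\nu_ng=(LB+o(1))\epsilon$. The Lipschitz constant of $a(g)-g$ tends to zero. The identity in (16) therefore gives $D_n^\dagger(\mathbb P)=(LB+o(1))\epsilon$. Finally, $|e^g-1|\le C|g|$. ∎

## D Proof of Theorem 4.2

### D.1 Consistency

We have $D_n(\mathbb P)\to0$. By compactness, it suffices to show that $\liminf D_n(\mathbb Q_{\theta_n})>0$ whenever $\theta_n\to\theta\ne\theta^*$ along a subsequence.

The functionals of Appendix C.1 converge uniformly on $\mathcal G_0$ to their versions for $(\mathbb P,\mathbb Q_\theta)$, which we mark by $\infty$. Choose $f\in\mathcal G_0$ with $\ell^\infty(f)>0$, and scale it down until $\Lambda^\infty(f)<0$. Since $d\ge2$, there is a nonconstant affine $\psi\in\mathcal G_0$ with $\ell^\infty(\psi)=0$. It satisfies $\Lambda^\infty(\psi)>0$.

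The segment from $f$ to $\psi$ contains no constant function. Hence $S_P^\infty$ and $S_Q^\infty$ are bounded away from zero on it. For large $n$, $\Lambda$ vanishes at some point of the segment, and there $D_n\ge\lambda S_P+(1-\lambda)S_Q\ge c$. Thus $\tilde\theta_n\to\theta^*$.

### D.2 A Multiplier

Consider the relaxed problem
$$\bar D(\theta)=\max\{F(g):g\in\mathcal G_0,\ \Lambda(g)\le0\}\ \ge\ 2D_n(\mathbb Q_\theta).$$
We write $\partial$ for the derivative in $g$.

**Lemma D.1.** *Fix a large $n$ and a unit vector $e$. At $\theta=\tilde\theta_n$, there are a relaxed maximizer $g$ and $\tau\ge0$ such that $\mathcal L=F-\tau\Lambda$ satisfies*
$$\partial\mathcal L(g)[h-g]\le0\qquad\text{for all }h\in\mathcal G.$$
*If $\tau>0$, then also $\Lambda(g)=0$ and $e^\top\nabla_\theta\mathcal L(g)\ge0$.*

*Proof.* The functional $\Lambda$ is convex. Since $\mathbb P_n\ne\mathbb Q_\theta$, it is negative at a small multiple of any $f$ with $\ell(f)>0$. Strict feasibility and compactness make $\bar D$ continuous. They also show that limits of relaxed maximizers are relaxed maximizers.

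Let $\theta_j\to\tilde\theta_n$ be a minimizing sequence for $D_n$. Suppose first that $\bar D(\theta_j)>2D_n(\mathbb Q_{\theta_j})$ for infinitely many $j$. The corresponding relaxed maximizers have $\Lambda<0$, so they satisfy the first-order condition with $\tau=0$. Passing to a limit proves the lemma in this case.

Otherwise $\bar D(\tilde\theta_n)=\inf_\theta2D_n(\mathbb Q_\theta)$, so $\tilde\theta_n$ minimizes $\bar D$. Take $t_j\downarrow0$ and relaxed maximizers $g_j$ at $\tilde\theta_n+t_je$, converging to some $g$. If $\Lambda(g)<0$, take $\tau=0$. So assume $\Lambda(g)=0$.

Consider the convex cone of directions $k=t(h-g)$, with $t\ge0$ and $h\in\mathcal G_0$. Suppose that $\partial\Lambda[k]-e^\top\nabla_\theta\Lambda<0$. By joint continuous differentiability, $g_j+t_jt(h-g_j)$ is feasible for the relaxed problem at $\tilde\theta_n$ when $j$ is large. Its value is at most $\bar D(\tilde\theta_n)\le\bar D(\tilde\theta_n+t_je)$. Expanding to first order gives
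$$\partial F[k]-e^\top\nabla_\theta F\le0.$$

Such directions exist: take $h$ strictly feasible and $t$ large. The Lagrange multiplier theorem under Slater's condition therefore gives $\tau\ge0$ such that
$$\partial\mathcal L[k]-e^\top\nabla_\theta\mathcal L\le0$$
on the whole cone. Taking $t\to\infty$ and $t=0$ yields the two conclusions. Invariance under constants extends the first from $\mathcal G_0$ to $\mathcal G$. ∎

### D.3 The Limit

Let $\Delta=\tilde\theta_n-\theta^*$. For any sequence of unit vectors $e$, take $g$ and $\tau$ from Lemma D.1. By (11), $\mathbb Pg^2=O(\zeta)$. We have
$$\frac{\mathcal L}{1+\tau}=\ell+\alpha S_P-(\alpha+\kappa)S_Q,\qquad\alpha=\frac{\gamma-\tau}{1+\tau},\qquad\kappa=\frac{2\tau}{1+\tau}.$$
Its derivative in $g$ is the measure $U(g)\mathbb P_n-V(g)\mathbb Q_\theta$, where
$$U(t)=1+\alpha\Big(1-\frac{e^{-t}}{\mathbb P_ne^{-g}}\Big),\qquad V(t)=1+(\alpha+\kappa)\Big(\frac{e^t}{\mathbb Q_\theta e^g}-1\Big).$$
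Both denominators are $1+O(\zeta)$, because $\mathbb Pg=0$. So Lemma B.2 applies, with $\omega=\gamma/(1+\tau)+O(\zeta)$.

Since $\int\nabla_\theta q_\theta=0$, we also have
$$\nabla_\theta\ell=-\mathbb P(sg)+O(\zeta),\qquad\nabla_\theta S_Q=\int\Big(\frac{e^g}{\mathbb Q_\theta e^g}-1-g\Big)\nabla_\theta q_\theta=O(\zeta).$$
The last assertion of Lemma D.1 therefore gives
$$\kappa\,e^\top\mathbb P(sg)\le C\kappa\zeta.\tag{17}$$
This holds trivially when $\tau=0$.

First choose $e=-\Delta/|\Delta|$, with any choice if $\Delta=0$. By (8) and (17), $c|\Delta|\le C(\epsilon+|\Delta|^2)$. Since $\Delta\to0$, we conclude that $\Delta=O(\epsilon)$.

Let $z=\gamma LI^{-1}(\mathbb Ms-Bs(x_*))$ be the claimed limit. Repeat the construction with $e$ pointing opposite to $\Delta-\epsilon z$. Lemma B.2 gives $\nu_ng=(LB+o(1))\epsilon$ and $\kappa\mathbb Pg^2=o(\epsilon)$. Whenever $\tau>0$, we have $\Lambda(g)=0$, so Lemma C.1 gives $\mathbb Pg^2=(LB+o(1))\epsilon$. It follows that $\kappa\to0$, and hence that $\alpha\to\gamma$ and $\omega\to\gamma$.

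If $\gamma\ne0$, Lemma C.2 applies to the relaxed maximizer and gives $\mathbb P(sg^2)=LB\epsilon\,s(x_*)+o(\epsilon)$. If $\gamma=0$, then $\omega\mathbb P(sg^2)=o(\epsilon)$ directly. In both cases, (9) becomes
$$I(\Delta-\epsilon z)+\kappa\,\mathbb P(sg)=o(\epsilon).$$
Taking the inner product with $e$ and using (17), we obtain $c|\Delta-\epsilon z|\le C\kappa\epsilon+o(\epsilon)=o(\epsilon)$. ∎

## E Proof of Theorem 4.3

We use the functions $a,b$ of Appendix C.3. The cross-entropy objective corresponds, up to an increasing affine transformation, to
$$a(t)=2\log\frac2{1+e^{-t}},\qquad b(t)=2\log\frac{1+e^t}2.$$
These have all the properties listed there, with $\lambda=1/2$ in (15). One argument therefore covers both claims.

The maximizers lie in a fixed compact set, so $D_n^\dagger(\mathbb Q_\theta)$ converges uniformly in $\theta$ to its continuous population version. That version vanishes at $\theta^*$, because $a\le b$. It is positive elsewhere, as one sees by taking a small multiple of an $f$ with $(\mathbb P-\mathbb Q_\theta)f>0$. Hence $\Delta=\theta_n^\dagger-\theta^*\to0$.

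By Danskin's theorem, the directional derivative of $D_n^\dagger(\mathbb Q_\theta)$ along a unit vector $e$ is the maximum of $-e^\top\int b(g)\nabla_\theta q_\theta$ over maximizers $g$. At $\theta_n^\dagger$ it is nonnegative. So for every $e$, some maximizer satisfies
$$e^\top\mathbb P(sg)\le C(\mathbb Pg^2+|\Delta|^2).\tag{18}$$

Choose $e$ opposite to $\Delta$. Then (8), (16) and (18) give $c|\Delta|\le C\zeta$, so $\Delta=O(\epsilon)$. Lemma B.2, with $\kappa=1$ and $\alpha=\lambda-1$, now shows that any sequence of maximizers satisfies $\mathbb Pg^2=o(\epsilon)$ and
$$I(\Delta-\epsilon z)+\mathbb P(sg)=o(\epsilon),\qquad z=-(1-\lambda)LI^{-1}\mathbb Ms.$$
Finally, choose $e$ opposite to $\Delta-\epsilon z$. By (18), $|\Delta-\epsilon z|=o(\epsilon)$. ∎
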